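# The Long-Run Gain of Distributionally Robust MPC with Toeplitz Disturbance Feedback and Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust predictive controller of Mark and Liu interpolates the nominal initial state and, to save decision variables, optimizes over Toeplitz disturbance feedback. We ask what this restriction does to the closed loop. We assume an invertible disturbance matrix, symmetric constraints, a strictly feasible terminal controller and no penalty on the interpolation variable. From the origin, or from any feasible state if the terminal set is $\{0\}$, the controller then converges to a static gain. Without active constraints, this gain comes from Halpern's iteration of the Riccati map and is stabilizing for every horizon $N\ge2$. With active constraints, every such horizon fails to stabilize some plant, which contradicts the published performance bound. Stability holds once $N$ exceeds four times an explicit condition number, and this is optimal up to a constant factor. The gain attains the cost and constraints of the best stationary linear controller up to $\mathcal O(1/N)$. This order is exact whenever the system matrix is invertible and the LQR gain is infeasible. In contrast, the first gain of unrestricted disturbance feedback can miss a constraint by an arbitrarily large factor at all horizons.

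## I. Introduction

Stochastic model predictive control (MPC) predicts with feedback policies in order to limit the spread of future states. Affine disturbance feedback makes the search over such policies convex [3], but the number of gains grows quadratically with the horizon. Simplified affine disturbance feedback (SADF) [2] makes the gain matrix block Toeplitz, so that the number grows linearly.

Mark and Liu [1] use SADF in a distributionally robust MPC (DR-MPC) scheme with a second-moment ambiguity set. To cope with unbounded disturbances, they interpolate the nominal initial state as in [4]. The first optimized gain is then applied to the difference between the measured and the nominal state. A structure chosen for computational reasons therefore determines a feedback gain that acts on the plant. We ask which gain this is, whether it stabilizes, and how it compares with the unrestricted one.

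*Contribution:* We work under Assumption II.1, which requires an invertible disturbance matrix, symmetric constraints and a strictly feasible terminal controller. The interpolation variable is not penalized. If the initial state is zero or the terminal set is $\{0\}$, the control law converges to a static gain $K_N$ (Proposition III.1). We prove the following about this gain.

- Without active constraints, SADF replaces Riccati value iteration by Halpern's iteration, anchored at the terminal weight. Stability is kept for all $N\ge2$, but the cost error decays in general as $N^{-2}$ instead of exponentially (Theorem IV.1).
- With constraints, $K_N$ is stabilizing if $N>4\Gamma$, where $\Gamma$ is explicit in the problem data (Theorem IV.2). For every $N\ge2$ there is an unstable example with $\Gamma\le8080N$ (Theorem IV.3). Hence the average cost bound of [1, Thm. IV.2] needs a condition on the horizon.
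- $K_N$ tends to the optimal variance-constrained gain. The errors in cost and constraints are $\mathcal O(1/N)$. If $A$ is invertible and the LQR gain is infeasible, they have exactly this order and a definite sign (Theorem IV.5).
- A change of weights and one more convex constraint per output give stability for all $N\ge2$ and exponentially small errors (Proposition IV.7).

The convergence to the constrained optimum is due to the Toeplitz structure. It fails for the first gain of unrestricted disturbance feedback, already for an integrator (Proposition V.1).

Closed-loop guarantees under interpolation have been obtained for a gain fixed offline [4], [5]. The recent distributionally robust scheme [6] also computes its margins offline. Bartos et al. [7] obtain guarantees with online gains for Gaussian noise by reconditioning the constraints, and they observe that a naive combination with indirect feedback loses them. Muñoz-Carpintero and Cannon [8] study convergence to a linear terminal law, including for a Toeplitz policy designed offline. The stationary problem that serves as our benchmark is of a known type, see [9].

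Halpern's iteration goes back to [10] and was applied to Bellman operators in [11]. We also use Riccati monotonicity [12] and the cost-difference identity of linear quadratic control, see [13]. Splitting an optimal trajectory at an intermediate time is standard in horizon estimates [14]. To our knowledge, the link between SADF and Halpern's iteration and the results on $K_N$ are new.

Section II fixes the setting, and Section III reduces the closed loop to $K_N$. Section IV contains the main results. Section V compares the two parameterizations on an example.

## II. Preliminaries

### A. Notation

Inequalities between symmetric matrices refer to the semidefinite order. We write $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|$ is the spectral norm. For a block diagonal weight $S=\operatorname{diag}(Q,R)$, let $S[K]=Q+K^\top RK$. For $R>0$ and $X\ge0$, the Riccati map and its minimizer are

$$
\mathcal R_S(X)=\min_K\ S[K]+(A+BK)^\top X(A+BK),\qquad \mathcal K_S(X)=-(R+B^\top XB)^{-1}B^\top XA .
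$$

The map $(S,X)\mapsto\mathcal R_S(X)$ is monotone and positively homogeneous. Constants in $\mathcal O(\cdot)$ may depend on the problem data, but not on the horizon or on time indices.

### B. Problem setting

The plant is

$$
x(k+1)=Ax(k)+Bu(k)+Ew(k). \tag{1}
$$

The disturbances are i.i.d. with a law $\mu^*$ in the ambiguity set

$$
\mathcal P=\{\mu:\ \mathbb E_\mu\{w\}=0,\ \mathbb E_\mu\{ww^\top\}\le\kappa_\beta\hat\Sigma\}.
$$

The sample covariance $\hat\Sigma$ and the factor $\kappa_\beta$ are those of [1] and are treated as fixed. We set $W=\kappa_\beta E\hat\Sigma E^\top$ and write

$$
\langle Y\rangle_Z=\operatorname{tr}(Y^\top ZYW).
$$

The stage weight is $S=\operatorname{diag}(Q,R)>0$. The terminal weight $P>0$ and the terminal gain $K_f$ satisfy

$$
S[K_f]+A_f^\top PA_f\le P,\qquad A_f=A+BK_f. \tag{2}
$$

For $r=1,\dots,n_c$, the output $y_r=c_r^\top(x,u)$ depends either on $x$ only or on $u$ only. It has a probability level $p_r\in(0,1)$, and we put $C_r=\frac{p_r}{1-p_r}c_rc_r^\top$.

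A *response* is a sequence of matrices

$$
\Psi_i=\begin{bmatrix}\Phi_i\\U_i\end{bmatrix},\qquad \Phi_0=I,\qquad \Phi_{i+1}=A\Phi_i+BU_i .
$$

For a square-summable response, define

$$
J=\sum_{i\ge0}\langle\Psi_i\rangle_S,\qquad G_r=\sum_{i\ge0}\langle\Psi_i\rangle_{C_r}.
$$

We write $J(K)$ and $G_r(K)$ if $U_i=K\Phi_i$ for a stabilizing gain $K$. Then $J(K)$ is the worst-case stationary cost of $u=Kx$. The inequality $G_r(K)\le1$ is the stationary form of the Cantelli tightening used in [1].

**Assumption II.1.**

1. $E$ is square and invertible, and $\hat\Sigma>0$.
2. The constraints are symmetric: both $\mathbb P(y_r\le1)\ge p_r$ and $\mathbb P(-y_r\le1)\ge p_r$ are imposed.
3. There is $s\in(0,1]$ with $G_r(K_f)\le1-s$ for all $r$.

This assumption and (2) are in force throughout. The condition number that governs the horizon is

$$
\Gamma=\frac{\operatorname{tr}(PW)}{s\,\lambda_{\min}(QW)}\ \ge 1. \tag{3}
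$$

### C. Stationary benchmark

The best stationary linear controller solves

$$
J^\star=\inf\{J:\ G_r\le1\text{ for all }r\} \tag{4}
$$

over square-summable responses. By strict convexity, (4) has at most one minimizer.

For $\nu\in\mathbb R^{n_c}_{\ge0}$, let $C_\nu=\sum_r\nu_rC_r$ and $S_\nu=S+C_\nu=\operatorname{diag}(Q_\nu,R_\nu)$. Let $P_\nu$ be the positive definite fixed point of $\mathcal R_{S_\nu}$, and set

$$
L_\nu=\mathcal K_{S_\nu}(P_\nu),\qquad A_\nu=A+BL_\nu,\qquad H_\nu=R_\nu+B^\top P_\nu B .
$$

These matrices are continuous in $\nu$, and $L_0$ is the LQR gain. Completing squares gives, for every square-summable response,

$$
J+\sum_r\nu_rG_r=\operatorname{tr}(P_\nu W)+\sum_{i\ge0}\langle U_i-L_\nu\Phi_i\rangle_{H_\nu}. \tag{5}
$$

In particular,

$$
\operatorname{tr}(P_\nu W)-\sum_r\nu_r\le J^\star. \tag{6}
$$

## III. Distributionally Robust MPC and Its Long-Run Gain

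### A. Optimization problem

Let $N\ge2$ and $T=N-1$. The SADF policy is $u_t=v_t+\sum_{j<t}M_{t-j}w_j$. With $U_i=M_{i+1}E^{-1}$, the predicted deviation from the nominal pair $(z_t,v_t)$ is $\sum_{j<t}\Psi_{t-1-j}Ew_j$. The variance part of the worst-case cost is therefore

$$
J^v(U)=\sum_{i=0}^{T-1}(T-i)\langle\Psi_i\rangle_S+\sum_{i=0}^{T}\langle\Phi_i\rangle_P. \tag{7}
$$

In these variables, the problem of [1, Sec. III-F] at time $k$ reads

$$
\begin{aligned}
\min_{z,v,U,\lambda}\quad&\|z_N\|_P^2+\sum_{t=0}^{N-1}\big(\|z_t\|_Q^2+\|v_t\|_R^2\big)+J^v(U)\\
\text{s.t.}\quad&z_{t+1}=Az_t+Bv_t,\qquad z_N\in\mathbb Z_f,\\
&|c_r^\top(z_t,v_t)|+\Big(\sum_{i<t}\langle\Psi_i\rangle_{C_r}\Big)^{1/2}\le1\quad\text{for all }r\text{ and }t<N,\\
&z_0=(1-\lambda)x(k)+\lambda z_{1|k-1},\qquad\lambda\in[0,1].
\end{aligned} \tag{8}
$$

The subscript $\cdot|k$ marks the optimizer at time $k$, and $z_{1|-1}=x(0)$. The applied input is

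$$
u(k)=v_{0|k}+U_{0|k}\,(x(k)-z_{0|k}). \tag{9}
$$

Here $U_{0|k}=M_{1|k}E^{-1}$ is the diagonal block of the equivalent Toeplitz error feedback, which is denoted by $K_{0|k}$ in [1].

### B. Reduction to a static gain

Setting the nominal trajectory to zero leaves the strongly convex problem

$$
\min_U\ J^v(U)\quad\text{s.t.}\quad G_r^N:=\sum_{i<T}\langle\Psi_i\rangle_{C_r}\le1\ \text{ for all }r. \tag{10}
$$

The response of $K_f$ is strictly feasible. We define $K_N$ as the block $U_0$ of the minimizer.

**Proposition III.1.** *Suppose that either (a) $x(0)=0\in\mathbb Z_f$, or (b) $\mathbb Z_f=\{0\}$ and (8) is feasible at $k=0$. Then (8) is feasible for all $k$. In case (a), $u(k)=K_Nx(k)$ for all $k$. In case (b), $(z_{0|k},v_{0|k},U_{0|k})\to(0,0,K_N)$ uniformly over all disturbance sequences. In both cases, if $K_N$ is stabilizing, then*

$$
\begin{aligned}
\lim_{k\to\infty}\mathbb E\{\|x(k)\|_Q^2+\|u(k)\|_R^2\}&\le J(K_N),\\
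\liminf_{k\to\infty}\mathbb P(\pm y_r(k)\le1)&\ge\frac{p_r}{p_r+(1-p_r)G_r(K_N)} .
\end{aligned} \tag{11}
$$

*Proof.* Every $U$ that is feasible in (8) is feasible in (10). Hence, if $z_{1|k-1}=0\in\mathbb Z_f$, the only optimal $(z,v,U)$ consists of $z=0$, $v=0$ and the minimizer of (10). Case (a) follows by induction.

In case (b), let $V(z)$ be the optimal value with $z_0=z$ fixed, and let $V_k=V(z_{0|k})$. At time $k+1$, take $\lambda=1$, shift the nominal trajectory, append zero and keep $U$. This candidate is feasible because the tightening is nondecreasing in $t$ and is at most one at $t=N-1$. Thus

$$
V_{k+1}\le V_k-\|z_{0|k}\|_Q^2 .
$$

Some $j\le k$ therefore satisfies $\|z_{0|j}\|_Q^2\le V_0/(k+1)$, and $V(0)\le V_k\le V(z_{0|j})$. The function $V$ is convex and even. So the origin lies in the relative interior of its domain, and $V$ is continuous there relative to that domain. It follows that $V_k\to V(0)$ uniformly. Since $V(0)$ is the value of (10), the nominal cost tends to zero. By strong convexity, $U$ tends to the minimizer of (10).

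Now let $K_N$ be stabilizing. The matrices $A+BU_{0|k}$ are uniformly bounded, and after a deterministic time they are uniform contractions in a fixed norm. Hence $x(k)$ is bounded in mean square. Let $\tilde x$ solve (1) under $u=K_N\tilde x$ with the same initial state and disturbances. The difference $x-\tilde x$ obeys a stable recursion whose input vanishes in mean square, so it vanishes in mean square too. For $\tilde x$, the bounds (11) follow from $\mu^*\in\mathcal P$ and Cantelli's inequality. They carry over to $x$ because Cantelli's bound is continuous in the threshold. ∎

### C. Riccati recursion

Let $\Omega_r$ solve $\Omega_r=C_r[K_f]+A_f^\top\Omega_rA_f$, so that $\operatorname{tr}(\Omega_rW)=G_r(K_f)$. By Slater's condition, (10) has Lagrange multipliers. We write them as $T\nu$, where $\nu$ depends on $N$, and put

$$
\bar P=P+\sum_r\nu_r\Omega_r .
$$

**Lemma III.2.** *Define $X_1=P$ and, for $n=1,\dots,T$,*

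$$
X_{n+1}=P+\mathcal R_{nS+TC_\nu}(X_n),\qquad F_n=\mathcal K_{nS+TC_\nu}(X_n). \tag{12}
$$

*The minimizer of (10) is $U_i=F_{T-i}\Phi_i$, so $K_N=F_T$. Moreover,*

$$
\sum_r\nu_r\le\frac{\operatorname{tr}(PW)}s,\qquad\operatorname{tr}(\bar PQ^{-1})\le\Gamma,\qquad X_n\le\max(n,T)\,\bar P,\qquad P_\nu\le\bar P\le\Gamma Q. \tag{13}
$$

*With $\hat A_n=A+BF_n$, the differences $D_n=X_{n+1}-X_n$ are positive semidefinite. For $2\le n\le T$ they satisfy*

$$
S[F_n]+\hat A_n^\top D_{n-1}\hat A_n\ \le\ D_n\ \le\ S[F_{n-1}]+\hat A_{n-1}^\top D_{n-1}\hat A_{n-1}. \tag{14}
$$

*Proof.* The minimizer of (10) is the unique minimizer of the Lagrangian. Dynamic programming applied to the Lagrangian gives (12), with cost-to-go $\langle\Phi_i\rangle_{X_{N-i}}$ at index $i$.

Inserting $K_f$ in (12) and using (2) gives $X_n\le nP+T\sum_r\nu_r\Omega_r$ by induction. The value of (10) is at least $\langle\Phi_0\rangle_P=\operatorname{tr}(PW)$. Strong duality yields

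$$
\operatorname{tr}(PW)\le\operatorname{tr}(X_NW)-T\sum_r\nu_r\le N\operatorname{tr}(PW)-Ts\sum_r\nu_r .
$$

This is the first bound in (13), and it implies $\operatorname{tr}(\bar PW)\le\operatorname{tr}(PW)/s$. Since $W\ge\lambda_{\min}(QW)Q^{-1}$, we obtain $\operatorname{tr}(\bar PQ^{-1})\le\Gamma$ and hence $\bar P\le\Gamma Q$. Also $S_\nu[K_f]+A_f^\top\bar PA_f\le\bar P$, so $P_\nu\le\bar P$.

For the upper bound in (14), insert $F_{n-1}$ in the minimization that defines $X_{n+1}$ and subtract $X_n$. For the lower bound, insert $F_n$ in the one that defines $X_n$. Finally, $D_1\ge0$ by (12), and the lower bound propagates this to all $n$. ∎

## IV. Theoretical Properties

### A. Inactive constraints

**Theorem IV.1.** *Suppose that $\nu=0$, as is the case if no constraint of (10) is active. Then $K_N=\mathcal K_S(\Pi_{N-1})$, where*

$$
\Pi_1=P,\qquad\Pi_{n+1}=\frac1{n+1}P+\frac n{n+1}\mathcal R_S(\Pi_n). \tag{15}
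$$

*The gain $K_N$ is stabilizing and $J(K_N)\le\operatorname{tr}(PW)$. If $\nu=0$ for all large $N$, then*

$$
\lim_{N\to\infty}N^2\big(J(K_N)-J(L_0)\big)=\sum_{i\ge1}\langle B^\top ZA_0^i\rangle_{H_0^{-1}}, \tag{16}
$$

*where $Z$ solves $Z=A_0^\top ZA_0+P-P_0$.*

*Proof.* By homogeneity, $\Pi_n=X_n/n$ turns (12) into (15). Write $\mathcal R=\mathcal R_S$. From $\mathcal R(P)\le P$ we get $\Pi_n\le P$ and $\mathcal R(\Pi_n)\le P$ by induction. Hence $\mathcal R(\Pi_n)\le\Pi_{n+1}$. For $n\ge2$,

$$
\Pi_{n+1}-\Pi_n=\frac n{n+1}\big(\mathcal R(\Pi_n)-\mathcal R(\Pi_{n-1})\big)-\frac{P-\mathcal R(\Pi_{n-1})}{n(n+1)} .
$$

A second induction shows that $\Pi_n$ is nonincreasing. Thus $\mathcal R(\Pi_n)\le\Pi_n$, which is a Lyapunov inequality for $\mathcal K_S(\Pi_n)$. This proves stability and the cost bound.

Let $Z_n=n(\Pi_n-P_0)\ge0$. For $\Delta\ge0$ we have $\mathcal R(P_0+\Delta)\le P_0+A_0^\top\Delta A_0$, with equality up to $\mathcal O(\|\Delta\|^2)$. The inequality gives $Z_{n+1}\le P-P_0+A_0^\top Z_nA_0$, so $Z_n$ is bounded. The two sides then differ by $\mathcal O(1/n)$, so $Z_n\to Z$. The identity

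$$
\mathcal K_S(P_0+\Delta)=L_0-(H_0+B^\top\Delta B)^{-1}B^\top\Delta A_0
$$

now gives $N(K_N-L_0)\to-H_0^{-1}B^\top ZA_0$. Substitution in (5) proves (16). ∎

Recursion (15) is Halpern's iteration [10] with anchor $P$. Unrestricted disturbance feedback has the first gain $\mathcal K_S(\mathcal R^{N-2}(P))$, which converges exponentially. The limit (16) is positive if, for instance, $A$ is invertible, $B\ne0$ and $P>P_0$.

### B. Stability

**Theorem IV.2.** *If $N>4\Gamma$, then $K_N$ is stabilizing.*

*Proof.* Choose state coordinates with $Q=I$. Then $\operatorname{tr}\bar P\le\Gamma$, $P\ge I$ and $T\ge4$. By (12),

$$
X_T-\hat A_T^\top X_T\hat A_T=P+TS_\nu[F_T]-D_T\ge NI-D_T .
$$

It suffices to show that $\|D_T\|<N$.

Let $\Lambda_0=I$ and $\Lambda_{i+1}=\hat A_{T-1-i}\Lambda_i$. Iterating the upper bound in (14) gives, for each integer $0\le j\le T/2$,

$$
D_T\le\sum_{i<j}\Lambda_i^\top S[F_{T-1-i}]\Lambda_i+\Lambda_j^\top D_{T-j}\Lambda_j. \tag{17}
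$$

Iterating (12) gives

$$
T\bar P\ge X_T\ge\sum_{i=0}^{T-2}\Lambda_i^\top\big(P+(T-1-i)S[F_{T-1-i}]\big)\Lambda_i .
$$

Hence the sum in (17) is at most $2\bar P\le2\Gamma I$. Taking traces in the last display, and using $D_n\ge0$, we also obtain

$$
\sum_{j\le T/2}\|\Lambda_j\|^2\le2\Gamma,\qquad\sum_{j\le T/2}\|D_{T-j}\|\le\operatorname{tr}X_N\le N\Gamma .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{j\le T/2}\|\Lambda_j\|\,\|D_{T-j}\|^{1/2}\le\sqrt{2N}\,\Gamma .
$$

This sum has at least $N/2$ terms, so some $j$ satisfies $\|\Lambda_j\|^2\|D_{T-j}\|\le8\Gamma^2/N$. For that $j$, (17) yields $\|D_T\|\le2\Gamma+8\Gamma^2/N$. The right-hand side is less than $N$ when $N>4\Gamma$. ∎

The familiar horizon estimate for MPC without terminal conditions has order $\gamma\log\gamma$ in a cost controllability constant $\gamma$ [14]. No logarithm appears here because $\Gamma$ bounds a trace, which is a stronger requirement. The next result shows that linear growth in $\Gamma$ cannot be improved.

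**Theorem IV.3.** *For every $N\ge2$ and $p\in(0,1)$ there is a problem with three states, one input, $E=I$ and the constraints $\mathbb P(\pm u\le1)\ge p$ that has the following properties. Assumption II.1 holds with $\Gamma\le8080N$, condition (2) holds with equality, and $A+BK_N$ has a real eigenvalue of at least $1+1/(25N)$.*

*Proof.* Let $\eta=1/(4N)\le1/8$ and $b=(1-p)/p$. Consider

$$
x_1^+=w_1,\qquad x_2^+=x_1+u+w_2,\qquad x_3^+=(1+\eta)x_3+\eta u+w_3,
$$

with $Q=I$, $R=1$, $K_f=(0,0,-2)$ and $W=b\operatorname{diag}(100,1,\eta/5)$. Equality holds in (2) for

$$
x^\top Px=x_1^2+x_2^2+(x_1-2x_3)^2+(\zeta-4)x_3^2,\qquad\zeta=\frac9{\eta(2-\eta)}\le\frac{4.8}\eta .
$$

We have $G_1(K_f)=4/(5(2-\eta))<1/2$, so we take $s=1/2$. Since $\operatorname{tr}(PW)\le202b$ and $\lambda_{\min}(QW)=b/(20N)$, it follows that $\Gamma\le8080N$.

Let $e_1,e_2,e_3$ be the unit vectors. From $Ae_2=0$ and $Pe_2=e_2$, recursion (12) gives $X_Te_2=Te_2$. Hence $K_N=(k_1,k_2,k_3)$ is a scalar multiple of

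$$
B^\top X_TA=\big(T,\ 0,\ \eta(1+\eta)\,e_3^\top X_Te_3\big).
$$

The zero input incurs no multiplier cost. Using it from the initial state $e_3$ gives

$$
e_3^\top X_Te_3\le T(\zeta+N)(1+\eta)^{2T-2}.
$$

Therefore $k_2=0$ and $|k_3|\le(4.8+0.25)\,e^{1/2}|k_1|\le8.4|k_1|$. The constraint in (10) implies $K_NWK_N^\top\le b$, and so

$$
|k_1|\le\big(b\,e_1^\top W^{-1}e_1\big)^{1/2}=0.1 .
$$

The eigenvalues of $A+BK_N$ are $0$, $0$ and $1+\eta(1+k_3)\ge1+0.16\eta=1+1/(25N)$. ∎

*Remark.* Start this example at $x(0)=0$, with any terminal set that contains the origin and any disturbance with positive definite covariance. By Proposition III.1(a), problem (8) stays feasible while $\mathbb E\{\|x(k)\|^2\}$ grows exponentially.

The proof gives instability for all $W$ near the stated matrix. For Gaussian disturbances with that covariance, $\kappa_\beta\hat\Sigma$ lies in this neighborhood with probability tending to one as the sample size grows. Thus the average cost bound of [1, Thm. IV.2] does not hold as stated. The objective in (8) does not contain the error $x(k)-z_{0|k}$, so its decrease controls only the nominal state.

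### C. Long horizons

We first compare the minimizer of (10) with the stationary gain that belongs to the same multiplier.

**Lemma IV.4.** *There is $\rho\in(0,1)$, independent of $N$, such that the minimizer of (10) satisfies*

$$
\begin{aligned}
\|\Phi_i\|&=\mathcal O(\rho^i)&&\text{for }i\le T,\\
\|F_{T-i}-L_\nu\|&=\mathcal O\big((1+i)/T\big)&&\text{for }i\le T/2,\\
\|U_i-L_\nu\Phi_i\|&=\mathcal O\big((1+i)\rho^i/T\big)&&\text{for }i<T .
\end{aligned}
$$

*Proof.* Let $\omega_i=\langle\Phi_i\rangle_{X_{N-i}}$. By (12) and (13), $\omega_0=\mathcal O(N)$ and

$$
\omega_i-\omega_{i+1}\ge(N-i)\langle\Phi_i\rangle_Q\ge\frac{N-i}{N\Gamma}\,\omega_i .
$$

Hence $\omega_i\le\omega_0e^{-i/(2\Gamma)}$ for $i\le T$. We also have $\omega_i\ge\frac12(N-i)\langle\Psi_i\rangle_S$ for $i<T$, and $\omega_T\ge\langle\Phi_T\rangle_Q$. Since $N/(N-i)\le1+i$, both $\Phi_i$ and $U_i$ are $\mathcal O(\rho^i)$ for a suitable $\rho<1$.

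Next we show by induction that

$$
\max(n-\Gamma,0)\,P_\nu\le X_n\le(T+\Gamma)P_\nu,\qquad1\le n\le T. \tag{18}
$$

Both bounds hold at $n=1$, because $0\le P\le\Gamma Q\le\Gamma P_\nu$. Inserting $L_\nu$ in (12) gives

$$
X_{n+1}\le\Gamma Q+TS_\nu[L_\nu]+(T+\Gamma)A_\nu^\top P_\nu A_\nu\le(T+\Gamma)P_\nu .
$$

For the lower bound, let $\alpha=\max(n-\Gamma,0)$. Then $nS+TC_\nu\ge\alpha S_\nu+(n-\alpha)S$, so

$$
X_{n+1}\ge\alpha P_\nu+(n-\alpha)Q\ge\Big(\alpha+\frac{\min(n,\Gamma)}\Gamma\Big)P_\nu\ge\max(n+1-\Gamma,0)\,P_\nu .
$$

For $n<\Gamma$, the last step uses $(\Gamma-1)(\Gamma-n)\ge0$.

By (18), $X_{T-i}/T=P_\nu+\mathcal O((1+i)/T)$. Moreover,

$$
F_{T-i}=\mathcal K_{S_\nu-(i/T)S}(X_{T-i}/T).
$$

For $i\le T/2$, the input weight is at least $R/2$ and all arguments are bounded. The gain formula is Lipschitz on such a set, which proves the second claim. The third follows from the first two if $i\le T/2$. For $i>T/2$ it follows from the decay of $U_i$ and $\Phi_i$. ∎

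**Theorem IV.5.** *Problem (4) is solved by the response of a static gain $K^\star$, and the following hold as $N\to\infty$.*

1. *$K_N\to K^\star$, $\;G_r(K_N)\le1+\mathcal O(1/N)$ for all $r$, and $J(K_N)=J^\star+\mathcal O(1/N)$.*

2. *Let $A_\star=A+BK^\star$, let $P^\star$ solve $P^\star=S[K^\star]+A_\star^\top P^\star A_\star$, and put $\Theta=RK^\star+B^\top P^\star A_\star$. Along any sequence of horizons with $\nu\to\nu^\star$,*

$$
\lim N\sum_r\nu_r\big(G_r(K_N)-1\big)=\lim N\big(J^\star-J(K_N)\big)=2\sum_{i\ge1}i\,\langle\Theta A_\star^i\rangle_{H_{\nu^\star}^{-1}}. \tag{19}
$$

3. *If $A$ is invertible and $G_r(L_0)>1$ for some $r$, then there is $c>0$ such that, for all large $N$,*

$$
\max_rG_r(K_N)\ge1+c/N,\qquad J(K_N)\le J^\star-c/N .
$$

*Proof. Step 1: convergence.* By (13), $A_\nu^\top P_\nu A_\nu\le(1-1/\Gamma)P_\nu$ and $Q\le P_\nu\le\Gamma Q$. So the matrices $A_\nu$ are uniformly exponentially stable.

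Extend the minimizer of (10) by $U_i=L_\nu\Phi_i$ for $i\ge T$. Then $\Phi_{i+1}=A_\nu\Phi_i+B(U_i-L_\nu\Phi_i)$. By Lemma IV.4, this response is within $\mathcal O(1/N)$ of the response of $L_\nu$ in $\ell^2$, and its part beyond $T$ is exponentially small. The lemma also gives $K_N=L_\nu+\mathcal O(1/N)$. Hence

$$
G_r(L_\nu)=G_r^N+\mathcal O(1/N),\qquad G_r(K_N)=G_r^N+\mathcal O(1/N). \tag{20}
$$

Here $G_r^N\le1$, with equality if $\nu_r>0$. This proves the constraint bound in part 1.

The multipliers are bounded. At any limit point $\nu^\star$, (20) gives $G_r(L_{\nu^\star})\le1$, with equality if $\nu_r^\star>0$. By (5) and (6), $L_{\nu^\star}$ solves (4). Since the minimizer is unique, all limit points give the same gain $K^\star$, and $K_N\to K^\star$.

In Steps 2 to 4, fix a sequence of horizons with $\nu\to\nu^\star$ and write $H=H_{\nu^\star}$.

*Step 2: drift of the planned gains.* Fix $j\ge1$ and let $n=T-j$. Iterate both inequalities in (14) for $\lfloor\sqrt T\rfloor$ steps. By Lemma IV.4, all gains involved converge to $K^\star$ uniformly. The matrices $\hat A$ involved are thus eventually uniform contractions in a fixed norm. All differences $D$ are $\mathcal O(T)$, so both remainders vanish. Both sums converge to $P^\star$ by dominated convergence. Hence $D_n\to P^\star$.

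Subtracting the linear equations that define $F_{n+1}$ and $F_n$ gives

$$
\big((n+1)R+T(R_\nu-R)+B^\top X_{n+1}B\big)(F_n-F_{n+1})=RF_n+B^\top D_n\hat A_n .
$$

The right-hand side tends to $\Theta$. By (18), the first factor divided by $T$ tends to $H$. Summing over $j=1,\dots,i$, we obtain for each fixed $i$

$$
T(F_{T-i}-K_N)\to i\,H^{-1}\Theta. \tag{21}
$$

*Step 3: constraints.* For large $N$, let $Y$ solve $Y=C_\nu[K_N]+\hat A_T^\top Y\hat A_T$. Then $\operatorname{tr}(YW)=\sum_r\nu_rG_r(K_N)$ and $Y\to P_{\nu^\star}-P^\star$. Put

$$
d_i=U_i-K_N\Phi_i,\qquad\Xi=(R_\nu-R)K_N+B^\top Y\hat A_T .
$$

Since $R_{\nu^\star}K^\star+B^\top P_{\nu^\star}A_\star=0$, we have $\Xi\to-\Theta$. Expanding the squares gives

$$
\langle\Psi_i\rangle_{C_\nu}+\langle\Phi_{i+1}\rangle_Y-\langle\Phi_i\rangle_Y=2\operatorname{tr}(d_i^\top\Xi\,\Phi_iW)+\mathcal O(\|d_i\|^2).
$$

Lemma IV.4 gives $Td_i=\mathcal O((1+i)\rho^i)$. Summing over $i<T$ and using complementary slackness, we find

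$$
\sum_r\nu_r\big(1-G_r(K_N)\big)=2\sum_{i<T}\operatorname{tr}(d_i^\top\Xi\,\Phi_iW)+\mathcal O(T^{-2}).
$$

For fixed $i$ we have $\Phi_i\to A_\star^i$, and $Td_i\to iH^{-1}\Theta A_\star^i$ by (21). Dominated convergence gives the value of the first limit in (19).

*Step 4: cost.* Apply (5) to $K_N$, first with $\nu$ and then with $\nu^\star$. Together with (6), which is an equality at $\nu^\star$, this yields

$$
\sum_r\nu_r\big(G_r(K_N)-1\big)-\mathcal O(N^{-2})\ \le\ J^\star-J(K_N)\ \le\ \sum_r\nu_r^\star\big(G_r(K_N)-1\big).
$$

For large $N$, each $r$ has either $\nu_r=\nu_r^\star=0$ or $\nu_r>0$. In the second case $G_r(K_N)-1=\mathcal O(1/N)$ by (20). The two sums therefore differ by $o(1/N)$, which proves part 2. Every sequence of horizons has a subsequence along which $\nu$ converges, so the cost estimate in part 1 follows.

*Step 5: sign.* If $\Theta=0$, then $K^\star=\mathcal K_S(P^\star)$ and $P^\star=\mathcal R_S(P^\star)$, so $K^\star=L_0$. This is impossible when $L_0$ is infeasible. Also, $A_\star=(I+BR_{\nu^\star}^{-1}B^\top P_{\nu^\star})^{-1}A$ is invertible when $A$ is. The term $i=1$ in (19) is then positive at every limit point $\nu^\star$. Since the multipliers are bounded, part 3 follows by passing to subsequences. ∎

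The sign has a simple cause. In (7), the cost weight of lag $i$ decreases with $i$, while the constraints weigh all lags equally. The optimizer therefore favors the cost at early lags and the constraints at later ones, but (9) only uses the first gain. Part 3 says that the Cantelli certificate is lost. It does not say that a given distribution violates the chance constraint.

**Corollary IV.6.** *For all sufficiently large $N$, in either case of Proposition III.1 and for every $\mu^*\in\mathcal P$,*

$$
\begin{aligned}
\lim_{k\to\infty}\mathbb E\{\|x(k)\|_Q^2+\|u(k)\|_R^2\}&\le\min\{\operatorname{tr}(PW),\ J^\star+\mathcal O(1/N)\},\\
\liminf_{k\to\infty}\mathbb P(\pm y_r(k)\le1)&\ge p_r-\mathcal O(1/N).
\end{aligned}
$$

*Proof.* By (11) and Theorems IV.2 and IV.5, only $J(K_N)\le\operatorname{tr}(PW)$ remains to be shown. We have $J^\star\le J(K_f)\le\operatorname{tr}(PW)$. If $J^\star<\operatorname{tr}(PW)$, the claim follows by convergence. Otherwise $K^\star=K_f$, which is strictly feasible. Then (20) gives $\nu=0$ for large $N$, and Theorem IV.1 applies. ∎

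In this setting, the bound $\operatorname{tr}(PW)$ of [1] is thus valid for sufficiently long horizons.

### D. A modified problem

The defects found above come from the decreasing weights in (7) and from the truncation of the constraints at lag $T$. Both can be removed without adding decision variables.

**Proposition IV.7.** *In (8) and (10), replace $J^v$ by $\sum_{i<T}\langle\Psi_i\rangle_S+\langle\Phi_T\rangle_P$ and add the convex constraints*

$$
\sum_{i<T}\langle\Psi_i\rangle_{C_r}+\langle\Phi_T\rangle_{\Omega_r}\le1,\qquad r=1,\dots,n_c. \tag{22}
$$

*Then Proposition III.1 holds with the resulting gain $\tilde K_N$, and this gain is stabilizing for every $N\ge2$. For some $\tilde\rho<1$,*

$$
G_r(\tilde K_N)\le1+\mathcal O(\tilde\rho^N),\qquad J(\tilde K_N)\le J^\star+\mathcal O(\tilde\rho^N).
$$

*Proof.* The changes involve $U$ only, so the proof of Proposition III.1 is unaffected. The constraints (22) imply those of (10), and $K_f$ satisfies them with slack $s$. Their multipliers $\nu$ therefore obey $0\le\operatorname{tr}(PW)-s\sum_r\nu_r$. As in Lemma III.2, this gives $P_\nu\le\bar P\le\Gamma Q$.

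The Lagrangian now has the constant stage weight $S_\nu$ and the terminal weight $\bar P$, which satisfies $\mathcal R_{S_\nu}(\bar P)\le\bar P$. So $Y_n=\mathcal R_{S_\nu}^n(\bar P)$ is nonincreasing, and $\tilde K_N=\mathcal K_{S_\nu}(Y_{T-1})$ is stabilizing. Furthermore,

$$
0\le Y_n-P_\nu\le(A_\nu^n)^\top\bar PA_\nu^n,\qquad Q\le Y_n\le\Gamma Q .
$$

For some $\rho<1$, the first bound shows that the gain at index $i$ is $L_\nu+\mathcal O(\rho^{T-i})$. The second shows that the cost-to-go contracts by the factor $1-1/\Gamma$ per step, so $\Phi_i=\mathcal O(\rho^i)$. Hence $U_i-L_\nu\Phi_i=\mathcal O(\rho^T)$ for all $i<T$.

As in the derivation of (20), $G_r(\tilde K_N)$ then differs from the left-hand side of (22) by $\mathcal O(T\rho^T)$. Complementary slackness, (5) and (6) give the cost bound. Any $\tilde\rho\in(\rho,1)$ works. ∎

## V. Numerical Example

We compare SADF with the unrestricted policy $u_t=v_t+\sum_{j<t}M_{t,j}w_j$. The latter is used in the same scheme, with its first gain $M_{1,0}E^{-1}$ in (9). The argument of Proposition III.1(a) applies unchanged, so from $x(0)=0$ this scheme implements a static gain $K_N^{\mathrm{full}}$.

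Consider the integrator $x^+=x+u+w$ with $Q=R=1$ and the constraints $\mathbb P(\pm u\le1)\ge p$. Let $b=(1-p)/(pW)$. The feedback $u=-gx$ has

$$
G_1(-g)=\frac{g}{b(2-g)},\qquad J(-g)=W\,\frac{1+g^2}{g(2-g)} .
$$

Any $K_f=-g_f$ with $0<g_f<2b/(1+b)$ satisfies Assumption II.1.

**Proposition V.1.** *Let $b\le1/4$ and $g=2b/(1+b)$. For every $N\ge2$,*

$$
K_N^{\mathrm{full}}=-\sqrt b,\qquad G_1(K_N^{\mathrm{full}})=\frac1{\sqrt b\,(2-\sqrt b)} .
$$

*For SADF, $K_N\to-g$ and*

$$
\lim_{N\to\infty}N\big(G_1(K_N)-1\big)=\frac{2(1-g-g^2)(1-g)^2}{g(2-g)^3}.
$$

*Proof.* Take a feasible unrestricted policy with $M_{1,0}=-h$. The constraint at $t=1$ gives $|h|\le\sqrt b$. The response to $w_0$ costs $W(1+h^2+\tau(1-h)^2)$ for some $\tau\ge1$.

Suppose that $h<\sqrt b$. Replace $h$ by $\sqrt b$ and multiply all later gains on $w_0$ by $(1-\sqrt b)/(1-h)<1$. This preserves $\tau$ and feasibility. It lowers the cost, because $h^2+\tau(1-h)^2$ is strictly decreasing for $h\le1/2$. Thus the optimum has $h=\sqrt b$.

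For SADF, the LQR gain $-(\sqrt5-1)/2$ is infeasible, and the formulas for $G_1$ and $J$ give $K^\star=-g$. The scalar Riccati equation gives $P_{\nu^\star}=1/g$ and $H_{\nu^\star}=1/g^2$. Consequently,

$$
\Theta=\frac{1-g-g^2}{g(2-g)},\qquad\nu^\star=W\Theta .
$$

In particular, the limit point $\nu^\star$ is unique. Insert these values and $\sum_{i\ge1}i(1-g)^{2i}=(1-g)^2/(g(2-g))^2$ in (19). ∎

Table I evaluates these formulas. All entries are computed in closed form.

**Table I.** The integrator with $p=0.9$. The constraint is certified if $G_1\le1$.

| | $W=1$ | $W=4$ | $W=100$ |
|---|---|---|---|
| Optimal gain $K^\star$ | $-0.200$ | $-0.0541$ | $-0.00222$ |
| Unrestricted: gain for every $N$ | $-0.333$ | $-0.167$ | $-0.0333$ |
| Unrestricted: $G_1$ for every $N$ | $1.80$ | $3.27$ | $15.25$ |
| Unrestricted: stationary $\mathbb P(u\le1)$ for $w\sim\mathcal N(0,W)$ | $98.7\%$ | $95.1\%$ | $77.9\%$ |
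| SADF: $\lim N(G_1-1)$ | $0.83$ | $4.24$ | $112$ |

The unrestricted policy spends the whole variance budget of the first step on a single disturbance. In closed loop, the same gain acts on the accumulated error. As $W\to\infty$, the factor $G_1$ grows without bound and the satisfaction probability under Gaussian noise tends to $1/2$, whatever the horizon. SADF has to treat all disturbances alike. For each fixed $W$, it recovers the prescribed level as $N\to\infty$.

## VI. Conclusion

Under Assumption II.1 and the initial or terminal condition of Proposition III.1, the long-run behavior of the DR-MPC scheme of [1] is that of one static gain. Without active constraints, the Toeplitz structure turns value iteration into Halpern's iteration and slows convergence. With active constraints, it makes the gain approach the stationary constrained optimum, which the first unrestricted gain need not do. A horizon proportional to $\Gamma$ is sufficient for stability and, in the worst case, necessary. Active one-sided constraints, non-square $E$ and a penalty on the interpolation variable are not covered by this analysis.

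## References

[1] C. Mark and S. Liu, "Recursively feasible data-driven distributionally robust model predictive control with additive disturbances," arXiv:2205.04146, 2022.

[2] J. Zhang and T. Ohtsuka, "Stochastic model predictive control using simplified affine disturbance feedback for chance-constrained systems," *IEEE Control Systems Letters*, vol. 5, 2021.

[3] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[4] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," arXiv:2203.01073, 2022.

[5] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state and variance interpolation," arXiv:2304.07122, 2023.

[6] J. Sun, R. Cescon, M. Bartos, and M. N. Zeilinger, "Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets," arXiv:2611.13986, 2026.

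[7] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[8] D. Muñoz-Carpintero and M. Cannon, "Convergence of stochastic nonlinear systems and implications for stochastic model predictive control," arXiv:1908.00483, 2019.

[9] B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari, "Distributionally robust control of constrained stochastic systems," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[10] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, 1967.

[11] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," in *Advances in Neural Information Processing Systems*, 2023.

[12] R. R. Bitmead, M. R. Gevers, I. R. Petersen, and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples," *Systems & Control Letters*, vol. 5, 1985.

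[13] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. International Conference on Machine Learning*, 2018.

[14] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM Journal on Control and Optimization*, vol. 48, 2010.
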